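# Empirical Likelihood with Strong AI Priors: A Sharp Bernstein–von Mises Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic data can enter a moment condition model through a Dirichlet process prior, whose posterior draws are mapped to the parameter by exponentially tilted empirical likelihood. Li, Kankanala and Ročková proved that the resulting posterior converges weakly to a Gaussian law, assuming exponential moments, a feasibility condition and prior mass $o(\sqrt n)$. We prove convergence in total variation under second moments and without the feasibility condition. We also determine how large the prior mass may be. The limit is of order $\sqrt n$ under two moments and $n^{1-1/r}\log n$ under $r>2$ moments, while exponential moments permit any mass $o(n)$. These orders are exact: beyond them, the posterior can split into two separated halves. For prior mass proportional to $n$, we obtain a Gaussian limit without requiring the mixture of real and synthetic laws to satisfy the moment restrictions.

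*Keywords:* Bernstein–von Mises theorem, Dirichlet process, Exponential tilting, Heavy tails, Total variation.

## 1 Introduction

Consider independent observations $\mathcal D_n=\{x_i\}_{i=1}^n$ from an unknown law $F_0$, and a parameter $\theta_0\in\Theta\subset\mathbb R^d$ determined by $q\ge d$ restrictions
$$\mathbb E_{F_0}[g(x,\theta_0)]=0. \tag{1}$$
Exponentially tilted empirical likelihood (ETEL) estimates $\theta_0$ efficiently by reweighting the sample [16]. Li, Kankanala and Ročková [9] use it to bring generative AI into such models. They give the sampling law a Dirichlet process (DP) prior with mass $\alpha_n$, centered at the law $F_{\rm AI}$ of synthetic data, and apply ETEL to each posterior draw. Their Theorem 4.2 shows that this projection posterior is asymptotically normal, in the weak sense, when $\alpha_n=o(\sqrt n)$. It assumes exponential moments, and that the population and sample dual problems have solutions inside a fixed compact set for every $\theta$. Their Theorem 4.5 treats $\alpha_n=\gamma n$ when the mixture of $F_0$ and $F_{\rm AI}$ itself satisfies the moment restrictions. The range between these two regimes is not covered.

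Several related results are known. Weak limits for the Bayesian bootstrap and the DP posterior appear in [10, 15]. Parameters that minimize an expected loss are treated in [11], and with AI priors of mass $\gamma n$ in [3, 13]. Total variation limits hold for the Bayesian ETEL posterior of [2], which places its prior on $\theta$ and has an explicit density. On the frequentist side, the ETEL estimator is asymptotically normal under slightly more than two moments when (1) holds, and under exponential moments when it fails [16, Theorems 3 and 10]. Lee [8] studies its bootstrap, and Sueishi [17] shows that exponential tilting can lack a pseudo-true value in the absence of exponential moments.

The difficulty with a strong prior is that it misspecifies an over-identified model by an amount of order $\alpha_n/n$. The tilt that repairs this acts exponentially on the largest observations. The classical argument keeps the tilt uniformly small on the sample [12, 14]. We show that the Gaussian limit survives some way past that point, and we locate where it ends.

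This paper makes three contributions.

1. Theorem 4.1 assigns a critical prior mass $\bar\alpha_n$ to each of a range of tail classes, and proves a Bernstein–von Mises theorem in total variation whenever $\alpha_n=O(\bar\alpha_n)$. It covers both the finite-atom sampler of [9] and the exact DP posterior, and it contains Theorem 4.2 of [9].
2. Theorem 4.4 shows that $\bar\alpha_n$ cannot be enlarged by any unbounded factor, in any of these classes.
3. Theorem 4.5 treats a persistent prior with a misspecified mixture.

Sections 2 and 3 define the ETEL functional and the posterior. Section 4 states the results and Section 5 discusses their scope. All proofs are in Appendix A.

## 2 Exponentially Tilted Empirical Likelihood

Write $Ff=\int f\,dF$ and $g_\theta=g(\cdot,\theta)$. For a probability measure $F$, let $P^*_\theta(F)$ minimize $D_{\rm KL}(P\|F)$ over all $P\ll F$ with $Pg_\theta=0$. Define
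$$\ell(\theta;F)=D_{\rm KL}\{F\,\|\,P^*_\theta(F)\},\qquad \theta^*(F)\in\arg\min_{\theta\in\Theta}\ell(\theta;F),$$
with $\ell=\infty$ when no projection exists. If the minimizer is absent or not unique, any measurable convention may be used, provided it selects a minimizer when there is one. The ETEL estimator is $\hat\theta_n=\theta^*(\mathbb P_n)$, where $\mathbb P_n$ is the empirical law.

Suppose that $\lambda\in\mathbb R^q$ solves
$$F[g_\theta e^{\lambda^\top g_\theta}]=0. \tag{2}$$
Put $\tau=-\log Fe^{\lambda^\top g_\theta}$ and $w=e^{\tau+\lambda^\top g_\theta}$. Every feasible $P$ satisfies $D_{\rm KL}(P\|F)=D_{\rm KL}(P\|wF)+\tau$. Hence $P^*_\theta(F)=wF$, $\tau\ge0$, and
$$\ell(\theta;F)=-\tau-\lambda^\top Fg_\theta=K_F(\theta,\lambda),\qquad K_F(\theta,\lambda):=\log Fe^{\lambda^\top(g_\theta-Fg_\theta)}. \tag{3}$$

Schennach [16, Lemma 9] writes the first-order conditions as an exactly identified system in an enlarged parameter. We use a Lagrangian form of her system. Set $\kappa=(F[wg_\theta g_\theta^\top])^{-1}Fg_\theta$ and $\zeta(\theta;F)=(\theta,\tau,\lambda,\kappa)$. For a free vector $\zeta=(\theta,\tau,\lambda,\kappa)$, define
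$$\rho_\zeta=e^{\tau+\lambda^\top g_\theta}(1+\kappa^\top g_\theta)-1-\tau-\lambda^\top g_\theta,\qquad s_\zeta=\nabla_\zeta\rho_\zeta. \tag{4}$$
At a regular interior minimizer of $\ell$, the vector $\zeta(\theta;F)$ solves $Fs_\zeta=0$; see Lemma A.2.

## 3 Nonparametric Bayesian ETEL

Let $A_n=n+\alpha_n$, $\delta_n=\alpha_n/A_n$ and $H_n=(1-\delta_n)\mathbb P_n+\delta_nF_{\rm AI}$. The base measure $F_{\rm AI}$ is fixed. A posterior draw is $F=\mathbb F_n/\mathbb F_n1$, where
$$\mathbb F_n=\frac1{A_n}\Big(\sum_{i=1}^nY_i\,\delta_{x_i}+\sum_{j=1}^{m_n}Y^*_j\,\delta_{x^*_j}\Big). \tag{5}$$
Here $Y_i\sim{\rm Exp}(1)$, $Y^*_j\sim{\rm Gamma}(\alpha_n/m_n,1)$ and $x^*_j\sim F_{\rm AI}$ are independent of each other and of the data. They are generated anew for each draw, and the second sum is absent if $\alpha_n=0$. This is Algorithm 1 of [9], which builds on [7].

We also allow $m_n=\infty$. In that case $(Y_j^*,x_j^*)$ are the points of a Poisson process with intensity $\alpha_ny^{-1}e^{-y}\,dy\,F_{\rm AI}(dx)$, so that $F$ is an exact draw from ${\rm DP}(A_n,H_n)$ [6]. In both cases, $\Pi_n(\cdot\mid\mathcal D_n)$ denotes the conditional law of $\theta^*=\theta^*(F)$.

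## 4 Asymptotic Normality

We measure tails by a *tail index*. This is a continuous, concave, nondecreasing function $h:[0,\infty)\to[1,\infty)$ such that, as $t\to\infty$,
$$h(t)=o(t),\qquad h(t)^2=O\big(t\,e^{h(2t)-h(t)}\big). \tag{6}$$
The second requirement is automatic if $h(t)=O(\sqrt t)$. Define $b_n$ and the *critical prior mass* $\bar\alpha_n$ by
$$b_n^2\,e^{h(b_n)}=n,\qquad \bar\alpha_n=n\,h(b_n)/b_n.$$
Then $\sqrt n\le\bar\alpha_n=o(n)$.

**Assumption 1 (Identification).** The set $\Theta$ is compact and $g(x,\cdot)$ is continuous. The map $\theta\mapsto F_0g_\theta$ has a unique zero $\theta_0$, which is interior. The matrix ${\rm Var}_{F_0}(g_\theta)$ is nonsingular for every $\theta$, and $G_0=F_0\nabla_\theta g_{\theta_0}$ has rank $d$.

**Assumption 2 (Smoothness and tails).** The function $g(x,\cdot)$ is twice continuously differentiable on a closed ball $\mathcal N\subset\Theta$ centered at $\theta_0$. With
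$$M=\sup_{\Theta}\|g_\theta\|,\qquad L=1+M+\sup_{\mathcal N}\|\nabla_\theta g_\theta\|+\sup_{\mathcal N}\|\nabla^2_\theta g_\theta\|^{1/2},$$
the function $L^2e^{h(cM)}$ is integrable under $F_0$ and $F_{\rm AI}$ for every $c>0$. If $\alpha_n\equiv0$, we take $F_{\rm AI}=F_0$.

**Assumption 3 (Truncation level).** We have $\nu_n:=\alpha_n^2/(A_nm_n)\to\nu<\infty$, and $m_n\to\infty$ if $\nu>0$. Here $\nu_n=0$ when $\alpha_n=0$ or $m_n=\infty$.

Put $\Omega_0={\rm Var}_{F_0}(g_{\theta_0})$, $J_0=G_0^\top\Omega_0^{-1}G_0$, $\phi_0=-J_0^{-1}G_0^\top\Omega_0^{-1}g_{\theta_0}$ and $\mu=F_{\rm AI}g_{\theta_0}$. We write $\|P-P'\|_{\rm TV}=\sup_S|P(S)-P'(S)|$.

**Theorem 4.1 (Gaussian limit up to the critical prior mass).** *Suppose that Assumptions 1–3 hold and $\alpha_n=O(\bar\alpha_n)$. With probability tending to one, $\ell(\cdot;F)$ has a unique minimizer. There are deterministic vectors*
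$$\beta_n=\delta_nF_{\rm AI}\phi_0+o\big(\delta_n\|\mu\|+n^{-1/2}\big)$$
*such that*
$$\Big\|\Pi_n(\cdot\mid\mathcal D_n)-N\Big(\hat\theta_n+\beta_n,\ \frac{J_0^{-1}+\nu\,{\rm Var}_{F_{\rm AI}}(\phi_0)}{n}\Big)\Big\|_{\rm TV}\xrightarrow{\ \mathbb P\ }0 .$$

The main cases are listed below.

| Function integrable under $F_0$ and $F_{\rm AI}$ | $h(t)$ | Permitted $\alpha_n$ |
|---|---|---|
| $L^2$ | $1$ | $O(\sqrt n)$ |
| $L^r$, with $r>2$ | $1+(r-2)\log(1+t)$ | $O(n^{1-1/r}\log n)$ |
| $L^2e^{cM^a}$ for all $c$, with $0<a<1$ | $1+t^a$ | $O(n(\log n)^{1-1/a})$ |
| $L^2e^{cM}$ for some $c>0$ | any | $o(n)$ |

To obtain the last row, let $\alpha_n=o(n)$. For each $\eta>0$ choose $C_\eta\ge1$ with $\alpha_n/\sqrt n\le C_\eta+\eta\sqrt n$ for all $n$. Then $h(t)=\sqrt t+\inf_\eta(C_\eta+\eta t)$ is a tail index. Since $h(t)/t$ is nonincreasing and $b_n\le\sqrt n$, it gives $\bar\alpha_n\ge\sqrt n\,h(\sqrt n)\ge\alpha_n$.

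**Corollary 4.2 (Vanishing prior).** *Suppose that Assumptions 1 and 2 hold with $h\equiv1$, and that $\alpha_n=o(\sqrt n)$. Then, for every sequence $m_n$,*
$$\big\|\Pi_n(\cdot\mid\mathcal D_n)-N(\hat\theta_n,J_0^{-1}/n)\big\|_{\rm TV}\xrightarrow{\ \mathbb P\ }0 .$$

Indeed, $\nu_n\le\alpha_n^2/n\to0$ and $\sqrt n\beta_n\to0$. The hypotheses of [9, Theorem 4.2] imply those of the corollary. In particular, if ${\rm Var}_{F_0}(g_\theta)$ were singular, then $\lambda\mapsto\log F_0e^{\lambda^\top g_\theta}$ would be affine in some direction and could not have the unique interior minimizer assumed there.

**Remark 4.3 (Frequentist validity).** Let $\nu=0$. The proof also gives $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,J_0^{-1})$. If $\mu=0$, central credible ellipsoids therefore have their nominal limiting coverage throughout the range of Theorem 4.1. If $F_{\rm AI}\phi_0\ne0$, the centering $\hat\theta_n$ is valid exactly when $\alpha_n=o(\sqrt n)$. For larger $\alpha_n$ in the range of the theorem, translating the posterior so that its coordinatewise median equals $\hat\theta_n$ restores coverage.

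### 4.1 Sharpness of the Critical Prior Mass

Above $\bar\alpha_n$, no choice of center or variance can rescue the Gaussian approximation. This happens already when estimating a mean with one auxiliary restriction.

**Theorem 4.4 (Posterior splitting).** *Let $h$ be any tail index, and let $\alpha_n=O(n)$ satisfy $\limsup_n\alpha_n/\bar\alpha_n=\infty$. Take*
$$x=(u,z),\qquad g(x,\theta)=(u-\theta,\ z)^\top,\qquad\Theta=[-1,1],\qquad F_{\rm AI}=\delta_{(0,-1)}.$$
*There exist a fixed law $F_0$ satisfying Assumptions 1 and 2 with $\theta_0=0$, a subsequence $n_k$, and events $E_k$ determined by $\mathcal D_{n_k}$ with $\mathbb P(E_k)\to e^{-4}$, such that the following holds. For every $m_n$, every $\eta\in(0,1)$ and both choices of sign,*
$$\Pi_n\big(|\theta^*/\delta_n\pm1|<\eta\mid\mathcal D_n\big)\to\tfrac12$$
*in probability, along $n=n_k$ and conditionally on $E_k$. On these events the total variation distance from the posterior to the set of all normal laws is at least $1/2-o_p(1)$.*

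The two halves lie about $2\delta_n\gg n^{-1/2}$ apart. The base measure can be made continuous by appending to $x$ a uniform coordinate that $g$ ignores.

Theorems 4.1 and 4.4 together give a characterization. Among sequences $\alpha_n=O(n)$ obeying Assumption 3, the posterior is asymptotically normal for every model satisfying Assumptions 1 and 2 **if and only if** $\alpha_n=O(\bar\alpha_n)$.

### 4.2 Non-vanishing AI Prior

When $\alpha_n=\gamma n$, the draws concentrate near $F_\gamma=(F_0+\gamma F_{\rm AI})/(1+\gamma)$. If $q>d$, the equation $F_\gamma g_\theta=0$ typically has no solution. By Theorem 4.4, no tail index suffices in this regime. We therefore use conditions of the kind imposed on the misspecified ETEL estimator in [16].

**Assumption 4 (Persistent prior).** We have $\alpha_n=\gamma n$ with $\gamma>0$, the set $\Theta$ is compact, and $g(x,\cdot)$ is continuous. In addition:

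(i) For some compact $\Lambda\subset\mathbb R^q$, the functions $M$ and $\sup_{\Theta\times\Lambda}e^{\lambda^\top g_\theta}$ are $F_\gamma$-integrable. For each $\theta$, the map $\lambda\mapsto F_\gamma e^{\lambda^\top g_\theta}$ has a unique minimizer over $\Lambda$, which is interior.

(ii) The criterion $\ell(\cdot;F_\gamma)$ has a unique minimizer $\theta_\gamma$. It is interior, and $g(x,\cdot)$ is twice continuously differentiable on a fixed neighborhood of it.

(iii) With $\zeta_\gamma=\zeta(\theta_\gamma;F_\gamma)$, both $\|s_{\zeta_\gamma}\|^2$ and the supremum of $\|\nabla s_\zeta\|$ over a neighborhood of $\zeta_\gamma$ are $F_\gamma$-integrable.

(iv) The matrices $\mathcal H_\gamma=F_\gamma\nabla s_{\zeta_\gamma}$ and $F_0[\phi_\gamma\phi_\gamma^\top]$ are nonsingular, where $\phi_\gamma$ is the $\theta$-block of $-\mathcal H_\gamma^{-1}s_{\zeta_\gamma}$.

**Theorem 4.5 (Gaussian limit under a misspecified mixture).** *Under Assumptions 3 and 4,*
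$$\Big\|\Pi_n(\cdot\mid\mathcal D_n)-N\Big(\theta^*(H_n),\ \frac{F_\gamma[\phi_\gamma\phi_\gamma^\top]+\nu\,{\rm Var}_{F_{\rm AI}}(\phi_\gamma)}{n+\alpha_n}\Big)\Big\|_{\rm TV}\xrightarrow{\ \mathbb P\ }0 .$$

If $F_\gamma g_{\theta_\gamma}=0$, the first variance term reduces to the inverse information in [9, Theorem 4.5]. That theorem conditions on the synthetic atoms, whereas the sampler redraws them, and the second term is the price of redrawing. It need not be small: $\alpha_n=m_n=n/2$ gives $\nu=1/3$.

## 5 Discussion

The amount of synthetic information that the projection posterior can absorb is limited by the tails of the real data. In Theorem 4.4 the synthetic law is bounded. The posterior splits because two extreme observations can each absorb the whole conflict between the prior and the moment restrictions, and their random weights decide which one does.

The threshold is sharp over each tail class, and a particular model may tolerate more. Theorem 4.5 uses domination and nondegeneracy conditions that are not stated in [9], so it does not formally contain the persistent-prior theorem there. Nonsmooth moment functions and base measures fitted to the observed sample are outside the scope of this paper.

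# SUPPLEMENTARY MATERIALS

## A Proofs for Asymptotic Normality

Section A.2 collects the auxiliary lemmas. Sections A.3–A.5 prove the three theorems in order.

### A.1 Notation

Let $\bar F=F_0+F_{\rm AI}$, and let $Q_n=(1-\delta_n)F_0+\delta_nF_{\rm AI}$, the mean of $\mathbb F_n$. Throughout, $\delta_n\to\delta_\infty<1$ and $Q=\lim Q_n$. Stochastic orders refer to the joint law of the data and the draw, and "w.h.p." means with probability tending to one. By Markov's inequality, an event whose joint probability tends to zero has conditional probability $o_p(1)$ given $\mathcal D_n$.

We repeatedly use the following *contraction principle*. Let $f$ be continuously differentiable on a closed ball with center $\zeta_*$ and radius $r$. Suppose that $\sup\|\mathcal H^{-1}\nabla f-I\|\le1/2$ and $\|\mathcal H^{-1}f(\zeta_*)\|<r/2$. Then $\zeta\mapsto\zeta-\mathcal H^{-1}f(\zeta)$ is a contraction of the ball into itself. Hence $f$ has exactly one zero there, within distance $2\|\mathcal H^{-1}f(\zeta_*)\|$ of the center.

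### A.2 Auxiliary Lemmas for Theorem 4.1

**Lemma A.1 (Weighted LLN and CLT).** *Let Assumption 3 hold.*

(i) *We have ${\rm Var}(\mathbb F_nf)\le C\bar Ff^2/n$.*

(ii) *If $f_t$ is continuous in a compact parameter $t$ and has an $\bar F$-integrable envelope, then $\sup_t|\mathbb F_nf_t-Qf_t|=o_p(1)$.*

(iii) *If $\bar F\|f\|^2<\infty$, then given $\mathcal D_n$, almost surely,*
$$\sqrt{A_n}(\mathbb F_n-H_n)f\rightsquigarrow N\big(0,\ Q[ff^\top]+\nu{\rm Var}_{F_{\rm AI}}f\big).$$

*Parts (i) and (ii) also hold with $H_n$ in place of $\mathbb F_n$.*

*Proof.* For scalar $f$ and $m_n\le\infty$,
$${\rm Var}\Big(A_n^{-1/2}\sum_jY^*_jf(x_j^*)\Big)=\delta_nF_{\rm AI}f^2+\nu_n{\rm Var}_{F_{\rm AI}}f. \tag{7}$$
Together with ${\rm Var}\{Y_if(x_i)\}\le2F_0f^2$, this proves (i). Truncation then gives $\mathbb F_nf\to Qf$ in probability for integrable $f$, and finite bracketing gives (ii). The same reasoning applies to $H_n$.

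For (iii), the two sums in (5) are conditionally independent. The Lindeberg theorem applies to $A_n^{-1/2}\sum_i(Y_i-1)f(x_i)$, because $\mathbb P_nf^2\to F_0f^2$ and $\max_i|f(x_i)|=o(\sqrt n)$ almost surely. For the synthetic sum, (7) lets us assume that $f$ is bounded. If $m_n<\infty$, the third absolute moments of its centered and scaled summands add up to $O(A_n^{-1/2}+\nu_n^{3/2}m_n^{-1/2})=o(1)$. If $m_n=\infty$, its cumulant of order $k\ge3$ is $(k-1)!\,\alpha_nA_n^{-k/2}F_{\rm AI}f^k=o(1)$. The Cramér–Wold device completes the proof. ∎

**Lemma A.2 (ETEL criterion).** *Let $F$ be a probability measure with $FM<\infty$.*

(i) *Suppose that $Fe^{cM}<\infty$ for all $c$ and that ${\rm Var}_F(g_\theta)$ is nonsingular. If (2) has no solution, then $\ell(\theta;F)=\infty$.*

(ii) *For all $\theta$ and $\lambda$, $\ K_F(\theta,\lambda)\ge\log\{1+\tfrac18(F|\lambda^\top(g_\theta-Fg_\theta)|)^2\}$.*

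(iii) *Let $\theta$ be an interior minimizer of $\ell(\cdot;F)$ at which (2) is solvable and $F[wg_\theta g_\theta^\top]$ is nonsingular. If $s_\zeta$ and $\nabla s_\zeta$ are continuous and have an $F$-integrable envelope near $\zeta(\theta;F)$, then $Fs_{\zeta(\theta;F)}=0$.*

*Proof.* (i) If $F(v^\top g_\theta>0)>0$ for every unit vector $v$, then $Fe^{\lambda^\top g_\theta}\ge F(\lambda^\top g_\theta)_+\ge c\|\lambda\|$ for some $c>0$. The left side then has a minimizer, which solves (2). So there is a unit $v$ with $v^\top g_\theta\le0$ almost surely. Every feasible $P$ is concentrated on $\{v^\top g_\theta=0\}$, which has $F$-mass less than one. Thus $D_{\rm KL}(F\|P)=\infty$.

(ii) Use $e^y\ge1+y+y_+^2/2$, Jensen's inequality, and $Ff_+=F|f|/2$ for centered $f$.

(iii) The Jacobian of the equations $Fw=1$ and $F[wg_\theta]=0$ in $(\tau,\lambda)$ is ${\rm diag}(1,F[wg_\theta g_\theta^\top])$. They therefore define $(\tau,\lambda)$ as a differentiable function of $\theta$ near the minimizer. Along this solution, $F\rho_\zeta=\ell(\theta;F)$ for every $\kappa$, by (3). The partial derivatives of $F\rho_\zeta$ in $\tau$, $\lambda$ and $\kappa$ are
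$$F[w-1+w\kappa^\top g_\theta],\qquad F[(w-1+w\kappa^\top g_\theta)g_\theta],\qquad F[wg_\theta].$$
All three vanish at $\zeta(\theta;F)$. By the chain rule, the partial derivative in $\theta$ equals $\nabla_\theta\ell=0$. ∎

The next lemma controls the tilt without requiring it to be uniformly small. Its treatment of the synthetic atoms quantifies the observation of Doss and Sellke [5] that a DP draw has much lighter tails than its base measure. Put $\epsilon_n=h(b_n)/b_n$, so that $n^{-1/2}\le\epsilon_n\to0$.

**Lemma A.3 (Tilted tails).** *Let Assumption 2 hold and $\alpha_n=O(n\epsilon_n)$. There are indicators $\chi_n=1\{M\le t_n\}$, with $t_n\to\infty$ and $\bar F[(1-\chi_n)L]=o(n^{-1/2})$, such that for every $c>0$:*

(i) *$\chi_ne^{c\epsilon_nM}\le e^{h(cM)}$ for all large $n$;*

(ii) *$\mathbb F_n[(1-\chi_n)Le^{c\epsilon_nM}]=o_p(n^{-1/2})$ and $\mathbb F_n[(1-\chi_n)L^2e^{c\epsilon_nM}]=o_p(1)$;*

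(iii) *$\mathbb F_n[L^2e^{cM}]<\infty$ almost surely.*

*Proof.* Fix $\eta>0$. On $\{M>\eta b_n\}$, the definition of $b_n$ and (6) give
$$n\le\eta^{-2}M^2e^{h(M/\eta)},\qquad n\epsilon_n^2M\le Cb_ne^{h(2b_n)}M\le C\eta^{-1}M^2e^{h(2M/\eta)}.$$
By dominated convergence, $n\bar F[(1+\epsilon_n^2M)1\{M>\eta b_n\}]\to0$. Choose $\eta_n\to0$ so slowly that $t_n=\eta_nb_n\to\infty$ and
$$n\bar F[(1+\epsilon_n^2M)(1-\chi_n)]\to0. \tag{8}$$
The Cauchy–Schwarz inequality now gives $\bar F[(1-\chi_n)L]=o(n^{-1/2})$. Since $h(t)/t$ is nonincreasing, $c\epsilon_nM\le h(cM)$ whenever $cM\le b_n$. This proves (i).

For $0<p\le1$, the ratio $\Gamma(a+p)/\Gamma(a+1)$ is nonincreasing in $a\ge0$. Hence $\mathbb E\sum_j(Y^*_j)^p\le\alpha_n\Gamma(p)\le\alpha_n/p$ for all $m_n\le\infty$. Taking $p=1/2$, and then $p=1/(1+t)$ with Markov's inequality, gives
$$\mathbb E\sum_j(Y_j^*)^{1/2}\le2\alpha_n,\qquad\mathbb E\,\#\{j:Y_j^*>e^{-t}\}\le e\,\alpha_n(1+t)\quad(t\ge0). \tag{9}$$

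By (8), w.h.p. no real observation has $M>t_n$. The synthetic atoms are independent of their weights. So the expected number of them with $M>t_n$ and $Y^*>e^{-2c\epsilon_nM}$ is at most
$$e\,\alpha_nF_{\rm AI}[(1+2c\epsilon_nM)(1-\chi_n)],$$
which tends to zero by (8). Every other atom with $M>t_n$ satisfies $Y^*e^{c\epsilon_nM}\le(Y^*)^{1/2}$. Thus, w.h.p., $\mathbb F_n[(1-\chi_n)L^ke^{c\epsilon_nM}]$ is bounded by a variable with mean at most $2F_{\rm AI}[(1-\chi_n)L^k]$. Taking $k=1,2$ proves (ii).

For (iii), (9) shows that only finitely many atoms have $Y^*>e^{-2cM}$. The contribution of the others has mean at most $2F_{\rm AI}L^2$. ∎

The last lemma passes from a local expansion to total variation. Its proof perturbs the weights along finitely many directions, in the spirit of Davydov's method for image measures [4]; see also [1].

**Lemma A.4 (Total variation).** *Let Assumption 3 hold. Fix $\zeta_*$ such that $\|s_{\zeta_*}\|^2$ and $\|\nabla s_{\zeta_*}\|$ are $\bar F$-integrable and $\mathcal H=Q\nabla s_{\zeta_*}$ is nonsingular. Let $\phi$ be the $\theta$-block of $-\mathcal H^{-1}s_{\zeta_*}$, and assume that $F_0[\phi\phi^\top]$ is nonsingular.*

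*Let $\mathcal U_n$ be the closed ball about $\zeta_*$ of radius $r_n\to0$, where $\sqrt nr_n\to\infty$, and let $s_\zeta$ be continuously differentiable there. Let $\zeta_n=\zeta_*+o(r_n)$ be deterministic, with $\theta$-block $\theta_n$. Suppose that:*

(a) *$\mathbb F_n\sup_{\zeta\in\mathcal U_n}\|\nabla s_\zeta-\nabla s_{\zeta_*}\|=o_p(1)$;*

(b) *$\mathbb F_ns_{\zeta_n}=(\mathbb F_n-Q_n)s_{\zeta_*}+o_p(n^{-1/2})$;*

(c) *w.h.p. $\ell(\cdot;F)$ has a minimizer, and every minimizer is the $\theta$-block of a zero of $\mathbb F_ns_\zeta$ in $\mathcal U_n$.*

*Then the minimizer is unique w.h.p., and*
$$\theta^*=\theta_n+(\mathbb F_n-Q_n)\phi+o_p(n^{-1/2}). \tag{10}$$
*Moreover, with $\tilde\theta_n=\theta_n+(H_n-Q_n)\phi$ and $\Sigma=Q[\phi\phi^\top]+\nu{\rm Var}_{F_{\rm AI}}\phi$,*
$$\|\Pi_n(\cdot\mid\mathcal D_n)-N(\tilde\theta_n,\Sigma/A_n)\|_{\rm TV}=o_p(1).$$

*Proof.* By (a), $\mathbb F_n\nabla s_\zeta=\mathcal H+o_p(1)$ uniformly on $\mathcal U_n$. By (b), $\mathbb F_ns_{\zeta_n}=O_p(n^{-1/2})$, so $\mathbb F_ns_{\zeta_*}=o_p(r_n)$. The contraction principle gives a unique zero in $\mathcal U_n$. Expanding about $\zeta_n$ and using (c) proves uniqueness and (10). This part uses only Lemma A.1(i)–(ii), so it applies equally to $H_n$.

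*Step 1: perturbing the weights.* Choose a bounded $\mathbb R^d$-valued function $\psi$ with $(1-\delta_\infty)F_0[\phi\psi^\top]=I$. A linear transform of $\phi1\{\|\phi\|\le C\}$ will do when $C$ is large. For $y\in\mathbb R^d$ with $\|y\|\le1$, let $\mathbb F_n^y$ be (5) with each $Y_i$ replaced by
$$Y_i^y=Y_i\{1+y^\top\psi(x_i)/\sqrt{A_n}\}.$$
The KL divergence of an exponential law with mean $1+a$ from ${\rm Exp}(1)$ is $a-\log(1+a)\le a^2$ for $|a|\le1/2$. By Pinsker's inequality, for large $n$ the conditional laws of $(Y_i^y)_i$ and $(Y_i)_i$ are within $\|\psi\|_\infty\|y\|$ in total variation.

*Step 2: the response of the root.* If $\mathbb F^y_ns_\zeta$ has exactly one zero $\zeta(y)$ in $\mathcal U_n$, with $\theta$-block $\theta(y)$, put $T(y)=\sqrt{A_n}\{\theta(y)-\tilde\theta_n\}$. Otherwise put $T(y)=0$. Given the data and the synthetic part of (5), $T(y)$ is one fixed function evaluated at $(Y_i^y)_i$.

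Uniformly in $y$ and $\zeta\in\mathcal U_n$, we have $\mathbb F^y_n\nabla s_\zeta=\mathcal H+o_p(1)$ and $\mathbb F_n^ys_{\zeta_*}=o_p(r_n)$. So w.h.p. the zero exists, is unique and is interior for all $y$ simultaneously. By the implicit function theorem,
$$\sqrt{A_n}\,\nabla\zeta(y)=-(\mathbb F^y_n\nabla s_{\zeta(y)})^{-1}\,\frac1{A_n}\sum_{i=1}^nY_i\,s_{\zeta(y)}(x_i)\psi(x_i)^\top .$$
By (a), replacing $s_{\zeta(y)}$ with $s_{\zeta_*}$ in the average costs $O_p(r_n)$. The law of large numbers and the choice of $\psi$ then give
$$\eta_n:=\sup_{\|y\|\le1}\|\nabla T(y)-I\|=o_p(1).$$

*Step 3: smoothing.* Let $U$ be uniform on the centered ball of radius $\varrho\le1$ and let $Z\sim N(0,\Sigma)$, both independent of everything else. We compare in turn the conditional laws, given $\mathcal D_n$, of
$$T(0),\qquad T(U),\qquad T(0)+U,\qquad Z+U,\qquad Z .$$

The first distance is at most $\|\psi\|_\infty\varrho$, by Step 1.

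For the second, suppose that $\eta_n<1$. Then $T$ is injective on the ball, its Jacobian determinant is at least $(1-\eta_n)^d$, and its image lies within $(1+\eta_n)\varrho$ of $T(0)$. A change of variables in $U$ bounds the distance by $\{(1+\eta_n)/(1-\eta_n)\}^d-1$. Averaging over the draw shows that the second distance is $o_p(1)$.

For the third, (10) and Lemma A.1(iii) show that $T(0)$ converges conditionally in law to $Z$, in probability. The density of $T(0)+U$ at $v$ is a constant multiple of $\mathbb P(\|T(0)-v\|\le\varrho\mid\mathcal D_n)$. Along almost surely convergent subsequences it converges pointwise to the density of $Z+U$. By Scheffé's lemma the third distance is $o_p(1)$.

The fourth distance tends to zero as $\varrho\to0$, since $\Sigma$ is nonsingular. Finally, $T(0)=\sqrt{A_n}(\theta^*-\tilde\theta_n)$ w.h.p., by (c). Let $n\to\infty$ and then $\varrho\to0$. ∎

### A.3 Proof of Theorem 4.1

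We apply Lemma A.4 at $\zeta_*=(\theta_0,0,0,0)$. Here $\delta_n=O(\epsilon_n)$ and $Q=F_0$. Differentiating (4) gives
$$s_{\zeta_*}=\begin{pmatrix}0\\0\\0\\g_{\theta_0}\end{pmatrix},\qquad\mathcal H=\begin{pmatrix}0&0&0&G_0^\top\\0&1&0&0\\0&0&\Omega_0&\Omega_0\\G_0&0&\Omega_0&0\end{pmatrix}.$$
Block elimination shows that $\mathcal H$ is nonsingular and that $\phi=\phi_0$. Also $F_0[\phi_0\phi_0^\top]=J_0^{-1}$.

*Step 1: condition (a).* Fix $R$, and let $\mathcal B_n(R)$ be the ball about $\zeta_*$ of radius $R\epsilon_n$. On this ball, $\tau+\lambda^\top g_\theta$ and $\kappa^\top g_\theta$ have gradients bounded by $CL$ and Hessians bounded by $CL^2$. Hence, for large $n$,
$$\|s_\zeta\|\le CLe^{2R\epsilon_nM},\qquad\|\nabla s_\zeta\|\le CL^2e^{2R\epsilon_nM}. \tag{11}$$
Let $\Delta_n=\sup_{\mathcal B_n(R)}\|\nabla s_\zeta-\nabla s_{\zeta_*}\|$, which tends to zero pointwise. By Lemma A.3(i), $\chi_n\Delta_n\le CL^2e^{h(2RM)}$. Dominated convergence gives $\bar F[\chi_n\Delta_n]\to0$. Markov's inequality and Lemma A.3(ii) then give $\mathbb F_n\Delta_n=o_p(1)$. As $R$ is arbitrary, (a) holds with $r_n=R_n\epsilon_n\to0$ for some slowly diverging $R_n$.

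*Step 2: the bias and condition (b).* Consider the deterministic map $f_n(\zeta)=Q_n[\chi_ns_\zeta]$. By Step 1, $\nabla f_n=\mathcal H+o(1)$ uniformly on each $\mathcal B_n(R)$. By Lemma A.3,
$$f_n(\zeta_*)=\big(0,0,0,\ \delta_n\mu+o(n^{-1/2})\big)=O(\epsilon_n).$$
So $f_n$ has a zero $\zeta_n\in\mathcal B_n(R)$ for some fixed $R$ and all large $n$, and
$$\zeta_n-\zeta_*=-\{\mathcal H+o(1)\}^{-1}f_n(\zeta_*).$$
Thus $\beta_n:=\theta_n-\theta_0$ has the stated expansion. By (11), Lemma A.3(ii) and $f_n(\zeta_n)=0$,
$$\mathbb F_ns_{\zeta_n}=(\mathbb F_n-Q_n)[\chi_ns_{\zeta_n}]+o_p(n^{-1/2}).$$
The function $\|\chi_ns_{\zeta_n}-s_{\zeta_*}\|^2$ tends to zero pointwise and is dominated by $CL^2e^{h(4RM)}$. Lemma A.1(i) now gives (b).

*Step 3: condition (c).* Since $\mathbb F_ng_{\theta_0}=O_p(\epsilon_n)$, the contraction principle gives w.h.p. a zero $\check\zeta=\zeta_*+O_p(\epsilon_n)$ of $\mathbb F_ns_\zeta$. Its blocks $(\check\theta,\check\lambda)$ solve (2). Also $\|Fg_{\check\theta}\|\le\|Fg_{\theta_0}\|+\|\check\theta-\theta_0\|FL=O_p(\epsilon_n)$. By (3),
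$$\ell(\check\theta;F)\le\|\check\lambda\|\,\|Fg_{\check\theta}\|=O_p(\epsilon_n^2). \tag{12}$$

The function $F_0|v^\top(g_\theta-F_0g_\theta)|$ is continuous and positive on the compact set $\{\theta\in\Theta,\|v\|=1\}$. By Lemma A.1(ii), its analogue under $F$ is w.h.p. bounded away from zero. In particular, ${\rm Var}_F(g_\theta)$ is nonsingular for every $\theta$. By Lemma A.2(ii), there is a $c_0>0$ such that w.h.p.
$$K_F(\theta,\lambda)\ge\log(1+c_0\|\lambda\|^2)\qquad\text{for all }\theta,\lambda. \tag{13}$$

Let $\mathcal S$ be the set of pairs $(\theta,\lambda)$ that solve (2) and satisfy $K_F(\theta,\lambda)\le\ell(\check\theta;F)$. It is nonempty, closed by Lemma A.3(iii), and bounded by (13). By (3) and Lemma A.2(i), $\ell(\cdot;F)$ therefore has a minimizer, and every minimizer comes from a pair in $\mathcal S$.

The following bounds are uniform over $\mathcal S$. First, (12) and (13) give $\|\lambda\|=O_p(\epsilon_n)$. Next, (2) and Lemma A.3(i)–(ii) give
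$$\|Fg_\theta\|=\|F[(1-e^{\lambda^\top g_\theta})g_\theta]\|\le\|\lambda\|\,F[M^2e^{\|\lambda\|M}]=O_p(\epsilon_n).$$
Identification and Lemma A.1(ii) imply $\theta-\theta_0=o_p(1)$. Then $Fg_\theta-Fg_{\theta_0}=\{G_0+o_p(1)\}(\theta-\theta_0)$, so $\theta-\theta_0=O_p(\epsilon_n)$. By (3), $0\le\tau\le-\lambda^\top Fg_\theta=O_p(\epsilon_n^2)$. Finally, $F[wg_\theta g_\theta^\top]$ is the $(\lambda,\kappa)$-block of $F\nabla s_{(\theta,\tau,\lambda,0)}$, so it equals $\Omega_0+o_p(1)$. Thus $\kappa=O_p(\epsilon_n)$.

It follows that w.h.p. $\zeta(\theta;F)\in\mathcal U_n$ at every minimizer. Lemma A.2(iii) gives (c).

*Step 4: the center.* Lemma A.4 yields the Gaussian approximation with center $\theta_0+\beta_n+(1-\delta_n)\mathbb P_n\phi_0$. Steps 1–3 also apply with $\alpha_n=0$ and $\mathbb P_n$ in place of $\mathbb F_n$. In that case (10) reads
$$\hat\theta_n=\theta_0+\mathbb P_n\phi_0+o_p(n^{-1/2}).$$
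The center is therefore $\hat\theta_n+\beta_n+o_p(n^{-1/2})$. Dropping this remainder and replacing $A_n$ with $n$ changes the normal law by $o_p(1)$ in total variation. ∎

### A.4 Proof of Theorem 4.4

*Step 1: choice of scales.* We suppress the index $n$. Pass to a subsequence on which $R:=\delta/\epsilon\to\infty$ and $\delta\to\delta_\infty\in[0,1)$. Let
$$\xi=\log(n\delta^2)=2\log R+2\log h(b)+h(b).$$
Then $\xi\to\infty$ and $\xi/\delta\le b(2\log R+3)/R=o(b)$. Choose $a\to\infty$ so slowly that $a\le\xi$ and $B:=a\xi/\delta=o(b)$. Put $\omega=\delta/a=\xi/B$. Then $\omega\to0$ and
$$n^{-1/2}\ll B^{-1}\ll\omega\ll\delta,\qquad\delta/B\le\omega^2,\qquad\log(n\delta/B)=\xi-\log(a\xi)\sim B\omega. \tag{14}$$

*Step 2: the law $F_0$.* Choose a further subsequence $n_k$, with corresponding values $B_k$ and $\omega_k$, so sparse that $1<B_1<B_2<\cdots$ and
$$\sum_k\frac4{n_k}\le\frac12,\qquad\sum_k\frac{B_k^2}{b_{n_k}^2}<\infty,\qquad n_k\sum_{j>k}\frac1{n_j}\to0,\qquad\omega_kB_{k-1}\to0.$$
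Let $W=B_k$ with probability $4/n_k$, and $W=1$ otherwise. Let $F_0$ be the law of $(\pm W,\pm W)$ with independent uniform signs.

For fixed $c$ and large $k$ we have $cB_k\le b_{n_k}$, and hence $B_k^2e^{h(cB_k)}/n_k\le B_k^2/b_{n_k}^2$. Since $L\le CW$ under $F_0$, Assumption 2 holds. Assumption 1 holds with $\theta_0=0$ and covariance $\sigma^2I$, where $\sigma^2=\mathbb EW^2$.

Let $E_k$ be the event that $(B,B)$ and $(-B,B)$ each occur exactly once, and that all other observations have $W\le B_{k-1}$. Then
$$\mathbb P(E_k)=\frac{n(n-1)}{n^2}\Big(1-\frac{4+o(1)}n\Big)^{n-2}\to e^{-4}.$$
From now on we condition on $E_k$, which preserves stochastic orders. Write
$$F=F^\circ+v_+\delta_{(B,B)}+v_-\delta_{(-B,B)}.$$
Here $\log(nv_\pm)=O_p(1)$ and $v_+/v_-=Y_+/Y_-$, where $Y_\pm$ are the exponential weights of the two extreme observations.

The law of $F$ does not depend on $m_n$, so Lemma A.1 applies with $\nu=0$. Since $B^2=o(n)$, both $Fx$ and $F^\circ x$ equal $(0,-\delta)+O_p(n^{-1/2})$. The covariance matrix of the normalized $F^\circ$ tends in probability to
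$$S={\rm diag}(s_1,s_2),\qquad s_1=(1-\delta_\infty)\sigma^2,\quad s_2=s_1+\delta_\infty(1-\delta_\infty).$$

*Step 3: the constraint curve.* In this model $K(\lambda):=K_F(\theta,\lambda)=\log Fe^{\lambda^\top(x-Fx)}$ does not depend on $\theta$. By (3) and Lemma A.2(i), minimizing $\ell$ over $\mathbb R$ amounts to minimizing $K$ on
$$\mathcal C=\{\lambda:F[ze^{\lambda^\top x}]=0\}$$
and then setting $\theta=F[ue^{\lambda^\top x}]/Fe^{\lambda^\top x}$. The function $F[ze^{\lambda^\top x}]$ increases strictly from $-\infty$ to $\infty$ in $\lambda_2$. So $\mathcal C$ is a graph $\lambda_2=f(\lambda_1)$.

The estimates below are uniform on $\|\lambda\|\le C\omega$, for each fixed $C$. There $\lambda^\top x\to0$ and $z/B\to0$ uniformly on the support of $F^\circ$. Consequently
$$F^\circ[xe^{\lambda^\top x}]=(0,-\delta)+O_p(\omega)=(0,-\delta)+o_p(\delta). \tag{15}$$
With $p_\pm=v_\pm e^{B(\lambda_2\pm\lambda_1)}$, it follows that
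$$F[ze^{\lambda^\top x}]=B(p_++p_-)-\delta\{1+o_p(1)\}. \tag{16}$$
Therefore, uniformly in $|\lambda_1|\le C\omega$,
$$Bf(\lambda_1)=\log(\delta/B)-\log\big(v_+e^{B\lambda_1}+v_-e^{-B\lambda_1}\big)+o_p(1). \tag{17}$$
To see this, note that by (14) the displayed main term corresponds to a value $\lambda_2=O_p(\omega)$. Moving $B\lambda_2$ up or down from it by any fixed amount gives (16) opposite signs w.h.p. In particular,
$$f(\lambda_1)=\omega-|\lambda_1|+o_p(\omega).$$

*Step 4: two candidate minima.* On $\mathcal C$ we have $Fe^{\lambda^\top x}=F[(1-z/B)e^{\lambda^\top x}]$, and $1-z/B$ vanishes at both extreme points. Hence $K=\tilde K$ on $\mathcal C$, where
$$\tilde K(\lambda)=\log F^\circ[(1-z/B)e^{\lambda^\top x}]-\lambda^\top Fx.$$
By (14), $\tilde K(0)\le-F^\circ z/B=O_p(\omega^2)$ and $\nabla\tilde K(0)=O_p(1/B+B/n)=o_p(\omega)$. The Hessian of $\tilde K$ is the covariance of $x$ under a law whose density relative to $F^\circ$ tends uniformly to one. It therefore equals $S+o_p(1)$, and
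$$\tilde K(\lambda)=\tilde K(0)+\tfrac12\lambda^\top S\lambda+o_p(\omega^2),\qquad\nabla\tilde K(\lambda)=S\lambda+o_p(\omega). \tag{18}$$
In particular, $K(0,f(0))=O_p(\omega^2)$.

Each of the four points $(\pm1,\pm1)$ has $F$-mass bounded away from zero w.h.p., so Lemma A.2(ii) again gives (13). Minimizers of $K$ on $\mathcal C$ thus exist and are $O_p(\omega)$. By (17) and (18), uniformly for bounded $t$,
$$2\omega^{-2}\{K(\omega t,f(\omega t))-\tilde K(0)\}\xrightarrow{\ \mathbb P\ }s_1t^2+s_2(1-|t|)^2.$$
The limit is minimized exactly at $\pm t_*$, where $t_*=s_2/(s_1+s_2)\in(0,1)$. Every minimizer therefore satisfies $|\lambda_1|/\omega\to t_*$ and $\lambda_2/\omega\to1-t_*$ in probability.

Since $B|\lambda_1|\to\infty$, one of $p_\pm$ is negligible relative to the other. By (15) and (16), the corresponding parameter is
$$\theta=\frac{B(p_+-p_-)+o_p(\delta)}{1+o_p(1)}=\delta\{{\rm sign}(\lambda_1)+o_p(1)\}. \tag{19}$$
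This value lies in $\Theta$ w.h.p., so restricting the minimization to $\Theta$ has no effect.

*Step 5: which minimum is chosen.* We first show that $\tilde K$ is nearly even in $\lambda_1$:
$$\sup_{\|\lambda\|\le C\omega}|\tilde K(\lambda_1,\lambda_2)-\tilde K(-\lambda_1,\lambda_2)|=O_p(\omega n^{-1/2})=o_p(\omega/B). \tag{20}$$
The linear term contributes $2|\lambda_1Fu|=O_p(\omega n^{-1/2})$. The argument of the logarithm tends uniformly to one, and its odd part in $\lambda_1$ is
$$\sum_{i\text{ odd},\ j\ge0}\frac{\lambda_1^i\lambda_2^j}{i!\,j!}\,F^\circ[(1-z/B)u^iz^j].$$
Condition on everything except the signs of $u$ at the non-extreme observations. These signs remain independent and uniform. Each integral in the series then has mean zero and standard deviation at most $2B_{k-1}^{i+j-1}V$. Here $V^2=\sum_{l\le n}v_l^2W_l^2=O_p(1/n)$, with $v_l$ the normalized weight of observation $l$. Since $\omega B_{k-1}\to0$, summing the series bounds the conditional mean of its supremum by $C'\omega V$. This proves (20).

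Now let $t=|\lambda_1|$ at a minimizer. By (17),
$$f(t)-f(-t)=-B^{-1}\{\log(Y_+/Y_-)+o_p(1)\}.$$
Combining this with (20) and the gradient estimate in (18) gives
$$K(t,f(t))-K(-t,f(-t))=-\frac\omega B\big\{s_2(1-t_*)\log(Y_+/Y_-)+o_p(1)\big\}.$$
Thus ${\rm sign}(\lambda_1)={\rm sign}(Y_+-Y_-)$ w.h.p., and by (19),
$$\theta^*/\delta={\rm sign}(Y_+-Y_-)+o_p(1).$$
Given the data, $Y_+$ and $Y_-$ are independent standard exponentials. This proves the first assertion.

For the second, let $\eta<1/2$ and consider any normal law. One of the two intervals of radius $\eta$ about $\pm1$ lies at distance at least $1/2$ from its mean. The normal density is below one at such distances, whatever the variance. That interval has normal mass at most $2\eta$ and posterior mass $1/2+o_p(1)$. Let $\eta\to0$. ∎

### A.5 Proof of Theorem 4.5

Here $Q_n=Q=F_\gamma$. We apply Lemma A.4 with $\zeta_n=\zeta_*=\zeta_\gamma$. Assumption 4(i) makes $F_\gamma[wg_{\theta_\gamma}g_{\theta_\gamma}^\top]$ finite and nonsingular. Lemma A.2(iii) gives $F_\gamma s_{\zeta_\gamma}=0$, so (b) holds exactly. Condition (a) holds for every $r_n\to0$, by dominated convergence and Markov's inequality.

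For (c), Lemma A.1(ii) shows that $Fg_\theta$ and $Fe^{\lambda^\top g_\theta}$ converge uniformly on $\Theta\times\Lambda$ to their values under $F_\gamma$. By compactness and uniqueness, the population minimizer $\lambda_\gamma(\theta)$ is continuous, and the minimizers of $Fe^{\lambda^\top g_\theta}$ over $\Lambda$ converge to it uniformly in $\theta$. W.h.p. they are all interior, so they solve (2). The pairs $(\theta,\lambda)$ obtained in this way form a compact set, on which $K_F$ is continuous.

By (3), $\ell(\cdot;F)$ therefore attains its minimum and converges uniformly to the continuous function $\ell(\cdot;F_\gamma)$. Every minimizer converges to $\theta_\gamma$ in probability, and its $\lambda$ and $\tau$ converge to their population values. Condition (a), applied to the $(\lambda,\kappa)$-block, gives convergence of $F[wg_\theta g_\theta^\top]$ and hence of $\kappa$. Thus $\zeta(\theta^*;F)\to\zeta_\gamma$ in probability. Taking $r_n\to0$ slowly enough, Lemma A.2(iii) gives (c).

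Lemma A.4 now yields the stated covariance, with center $\tilde\theta_n=\theta_\gamma+(H_n-F_\gamma)\phi_\gamma$. Repeating the argument with $H_n$ in place of $\mathbb F_n$, equation (10) gives $\theta^*(H_n)=\tilde\theta_n+o_p(n^{-1/2})$. Changing the center to $\theta^*(H_n)$ therefore costs $o_p(1)$ in total variation. ∎
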